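\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Prec}{Prec}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\MN}{MN}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\bi}{\bar\iota}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Exact Information Bounds for the Precision Matrix\\ in Gaussian Chain Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an experiment can add to the posterior precision of the precision matrix in a Gaussian chain graph model. Shen and Sol\'is-Lemus bounded a Laplace approximation of this gain for fixed designs and four classes of priors. We treat the exact gain, averaged over the data, for all sequential designs and any conditional prior on the treatment effects. The best gain is bounded in the sample size if and only if a Fisher information $J$ of the prior is finite. If the prior also has a density, the best gain converges to $J$ minus a loss of at most $p$ observations' worth of information, where $p$ is the number of treatments. The limit equals the averaged Laplace bound under the Normal-MGIG prior. Under every smooth independent prior it exceeds that bound by $p$ to $2p$ observations, and by exactly $p$ in the Gaussian case. We also give a bound for each individual data set, with an optimal constant, and show that the design is irrelevant only for priors of conjugate form.
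\end{abstract}

\section{Introduction}

\subsection{Background}
Interactions among microbes, genes or brain regions are often summarized by the precision matrix of their measured levels. An experimenter may observe such a system at rest or disturb it with treatments. The response to a treatment mixes its direct effects with their propagation through the network. How much the response reveals about the network therefore depends on what was known about the direct effects beforehand.

\subsection{The Gaussian chain graph model}
With $k$ responses and $p$ treatments, the model for runs $t=1,\dots,n$ is
\[
Y_t=\Theta^Tx_t+\epsilon_t,\qquad \Theta=B\Sigma,\qquad \Sigma=\Omega^{-1},
\]
where the $\epsilon_t$ are independent $N(0,\Sigma)$ given $(\Omega,B)$. The precision matrix $\Omega$ is the target. The direct effects $B\in\mathbb R^{p\times k}$ are a nuisance, and $\Theta$ holds the marginal effects. We stack the runs as rows of $X$ and $Y$. A \emph{design} chooses each $x_t$ as a measurable function of the earlier responses and an independent random seed. The data $D$ consist of the seed and the responses. A run with $x_t=0$ is a \emph{control}, and the \emph{null design} has only controls.

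We fix an arbitrary symmetric $k\times k$ matrix $H$ and report every information matrix through its quadratic form at $H$. For instance, the Fisher information of one control is
\[
\iota=\tfrac12\tr(\Sigma H\Sigma H),\qquad\text{with prior mean } \bi=\E\iota .
\]
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\nabla^2V[v]$ for the quadratic form of a Hessian at $v$. A matrix has law $\MN(\Theta_0,\Lambda,\Sigma)$ if its vectorization is $N(\vect\Theta_0,\Sigma\otimes\Lambda)$.

\citet{SS} compared designs through the Laplace approximation of the marginal posterior precision of $\Omega$, evaluated at the true parameter. Under the flat and Normal-Wishart priors they found no dependence on $X$. For two other classes they proved sharp bounds on the approximate gain over the null design:
\begin{equation}\label{eq:laplace}
L_{\rm MGIG}=\tr(\Sigma H\Sigma B_0^T\Lambda^{-1}B_0\Sigma H),\qquad L_V=\nabla^2V(B)[\Theta H].
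\end{equation}
The first is for the Normal-MGIG prior, in which $\Omega$ is Matrix Generalized Inverse Gaussian and $B\mid\Omega\sim\MN(B_0,\Lambda,\Omega)$. The second is for $B$ independent of $\Omega$ with log-concave density $e^{-V}$.

Several general tools bear on the exact problem. The van Trees inequality bounds Bayes risk through Fisher information \citep{GL}, and it has a version for each data set \citep{BFOC}. The information lost by integrating out a nuisance parameter is a conditional variance of the score \citep{Louis,Clarkson}. Related inequalities are used for Bayesian design by \citet{DVZ}. Our finite-sample upper bounds apply these ideas with $\Theta$, rather than $B$, held fixed. These tools do not identify the gain, which is a bounded difference between two quantities of order $n$. For that we need a second-order analysis, in the tradition of \citet{GSJ} for independent data and \citet{Woodroofe} for sequential linear models. Ours allows an unknown covariance matrix and unbounded treatments, and asks for no smoothness of the prior beyond finite Fisher information.

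Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for an information bound to exist, together with its sharp asymptotic value. It requires neither log-concavity nor independence. Theorem~\ref{thm:rigid} identifies all priors under which the design has no effect. Theorem~\ref{thm:data} gives the smallest correction that turns the Laplace bounds into exact bounds for every data set.

\subsection{Motivating Example: One response and one treatment}
Let $k=p=1$, $H=1$ and $\Omega=\omega$, and let $B\sim N(0,1)$ be independent of $\omega$. Then $\iota=1/(2\omega^2)$, and $L_V=B^2/\omega^2$ has conditional mean $2\iota$. The Laplace bound thus values an experiment at no more than two extra controls. However, one run at dose $x$ has law $N(0,x^2/\omega^2+1/\omega)$ given $\omega$, with Fisher information
\[
\iota\Big(\frac{2x^2+\omega}{x^2+\omega}\Big)^2\longrightarrow4\iota\qquad(x\to\infty).
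\]
Since this run replaces a control, it gains three. We will see that three is also the limiting gain in exact posterior precision, and that sequential designs cannot raise this limit.

\subsection{Structure of the paper}
Section~\ref{sec:priors} states the general bound and then takes the classes of priors in turn. Section~\ref{sec:kl} considers the Kullback--Leibler information gain, and Section~\ref{sec:disc} discusses the results. The longer proofs are in the Appendix.

\section{Experimental Design under Arbitrary Priors in a Gaussian Chain Graph}\label{sec:priors}

\subsection{The Exact Posterior Precision}
Given any random vector $Z$, define
\[
\Prec(\Omega\mid Z)=\sup_{A=A^T}\big\{2\tr(AH)-\Var(\tr(A\Omega)\mid Z)\big\},\qquad \cP(Z)=\E\Prec(\Omega\mid Z).
\]
When the posterior covariance is invertible, $\Prec(\Omega\mid Z)=\vech(H)^T\Cov(\vech\Omega\mid Z)^{-1}\vech(H)$. This is the quantity that the Laplace approximation stands in for. With $D_n^0$ the data of $n$ controls, the best gain is
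\[
\Delta_n=\sup_{\text{designs with $n$ runs}}\cP(D)-\cP(D_n^0).
\]

Let $\partial$ denote the derivative in $\Omega$ along $H$, with $\Theta$ and the data held fixed. A \emph{test function} is a measurable $g(\Omega,z)$ that is smooth in $\Omega$, vanishes unless $\Omega$ lies in a compact set of positive definite matrices, and has bounded $\Omega$-derivatives of each order $\ge0$. Following the variational definition of Fisher information in \citet{Huber}, put
\[
\cF(Z)=\sup_g\E\big[2\,\partial g(\Omega,Z)-g(\Omega,Z)^2\big]\in[0,\infty],
\]
and write $\cF_0$ when $Z$ is constant. For a positive smooth conditional density, $\cF(Z)=\E(\partial\log p(\Omega\mid Z))^2$. We assume
\begin{equation}\label{eq:M}
\E\|\Omega\|^2<\infty,\qquad \E\|\Sigma\|^2<\infty,\qquad \cF_0<\infty .
\end{equation}
This restricts only the marginal prior of $\Omega$. It holds for MGIG priors with positive definite parameters and for Wishart priors with more than $k+3$ degrees of freedom. The information about $\Omega$ in the marginal effects is
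\[
J=\cF(\Theta)-\cF_0\in[0,\infty].
\]
If $J<\infty$, the prior has a weak score $s=-\partial\log p(\Omega\mid\Theta)$ in $L^2$ (Proposition~\ref{prop:score}). We then define the score of the complete data and the \emph{missing information} of a design $d$ by
\[
\ell=s+\tfrac12\sum_{t=1}^n\tr\{H(\epsilon_t\epsilon_t^T-\Sigma)\},\qquad \cM(d)=\E\Var(\ell\mid\Omega,D).
\]
Let $d^{(a)}$ be the design with $p$ runs and $X=aI_p$.

\begin{theorem}[Information bound]\label{thm:main}
Assume \eqref{eq:M}, and let the conditional prior of $B$ given $\Omega$ be arbitrary.
\begin{enumerate}
\item[(a)] Every design with $n$ runs satisfies $\cP(D)\le n\bi+\cF_0+J$.
\item[(b)] If $J<\infty$, then $\sup_n\Delta_n<\infty$. If $J=\infty$, then $\Delta_n\to\infty$.
\item[(c)] Suppose that $J<\infty$ and that $(\Omega,B)$ has a Lebesgue density. Then
\[
\Delta_\infty:=\lim_{n\to\infty}\Delta_n=J-\inf_d\cM(d),\qquad J-p\,\bi\le\Delta_\infty\le J,
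\]
where the infimum is over designs of all finite lengths. A given design $d$ followed by controls has limiting gain $J-\cM(d)$, and $\limsup_{a\to\infty}\cM(d^{(a)})\le p\,\bi$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:score}--\ref{app:main}. Its main step is a second-order upper bound that holds uniformly over all designs (Proposition~\ref{prop:upper}). Both ends of the interval in (c) occur. The upper end is attained when $\Theta$ is independent of $\Omega$, since then $0\le\Delta_\infty\le J=0$. The lower end is attained by the Gaussian priors below.

Call a prior \emph{smooth} if \eqref{eq:M} holds, the densities $p(\Omega)$ and $p(\Theta\mid\Omega)$ are positive and $C^2$, and $\partial^2\log p(\Omega)$ and $\partial^2\log p(\Theta\mid\Omega)$ are integrable under the prior. In that case Proposition~\ref{prop:smooth} gives
\begin{equation}\label{eq:J}
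J=-\E\,\partial^2\log p(\Theta\mid\Omega).
\end{equation}

\subsection{Conjugate Priors}
Under the Normal-Wishart prior, $\Theta\mid\Omega\sim\MN(B_0,\Lambda,\Sigma)$. The absence of a design effect in this case is exact, and it characterizes the conditional prior. Call a design \emph{neutral} if the posterior of $\Omega$, viewed as a random probability measure, has the same law as under the null design of the same length.

\begin{theorem}\label{thm:rigid}
For a proper prior under which $\Omega$ has a positive density, the following are equivalent.
\begin{enumerate}
\item[(i)] Some fixed design matrix $X$ of rank $p$ is neutral.
\item[(ii)] $\Theta\mid\Omega\sim\MN(\Theta_0,\Lambda,\Sigma)$ almost surely, for constant matrices $\Theta_0$ and $\Lambda\succeq0$.
\item[(iii)] Every design, sequential or not, is neutral.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. A different characterization of the Normal-Wishart family, by independence of blocks of parameters, is due to \citet{GH}.

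\subsection{Normal-Matrix Generalized Inverse Gaussian Prior}
Here $\Theta\mid\Omega\sim\MN(B_0\Sigma,\Lambda,\Sigma)$ with $\Lambda\succ0$. Put $K=B_0^T\Lambda^{-1}B_0$. Up to terms affine in $\Omega$, we have $-\log p(\Theta\mid\Omega)=-\frac p2\log|\Omega|+\frac12\tr(K\Sigma)$. Thus \eqref{eq:J} gives $J=p\,\bi+\E L_{\rm MGIG}$.

Take any design and let $Q=X^TX+\Lambda^{-1}$. Given $(\Omega,D)$, we have $\Theta=Q^{-1}(X^TY+\Lambda^{-1}B_0\Sigma)+N$ with $N\sim\MN(0,Q^{-1},\Sigma)$. Up to a function of $(\Omega,D)$,
\[
\ell=\tfrac12\tr(HN^TQN)+\tr(H\Sigma B_0^T\Lambda^{-1}N).
\]
The two terms are conditionally uncorrelated, and the first has variance $p\iota$. Hence
\[
J-\cM(d)=\E\tr\big[\Sigma H\Sigma B_0^T\{\Lambda^{-1}-\Lambda^{-1}(X^TX+\Lambda^{-1})^{-1}\Lambda^{-1}\}B_0\Sigma H\big].
\]
This is the mean of the design-dependent term of \citet{SS}. By Theorem~\ref{thm:main},
\[
\Delta_\infty=\E L_{\rm MGIG}.
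\]
For this prior the averaged Laplace bound is therefore the exact limit, even over sequential designs.

\subsection{General Independent Prior}
Let $B$ be independent of $\Omega$ with density $e^{-V}$, not necessarily log-concave. Then $p(\Theta\mid\Omega)=|\Omega|^pe^{-V(\Theta\Omega)}$. For a smooth prior, \eqref{eq:J} gives $J=2p\,\bi+\E L_V$, and so
\begin{equation}\label{eq:indep}
\E L_V+p\,\bi\ \le\ \Delta_\infty\ \le\ \E L_V+2p\,\bi .
\end{equation}
For $H\ne0$, the exact limit thus exceeds the averaged Laplace bound under \emph{every} smooth independent prior. When $\vect B$ is Gaussian, with any mean and any nonsingular covariance, all designs have $\cM(d)\ge p\,\bi$ (Proposition~\ref{prop:gauss}). In that case
\[
\Delta_\infty=\E L_V+p\,\bi .
\]

Log-concavity alone does not give a bound. Let $B$ be uniform on a convex body, so that $L_V=0$ almost surely. Let $\Omega$ have a positive continuous density satisfying \eqref{eq:M}, and take $H=I$. The density of $(\Omega,\Theta)$ jumps where the line $\Theta(\Omega+tI)$ leaves the body. A weak score would make this density absolutely continuous in $t$ on almost every such line. Hence $J=\infty$ and $\Delta_n\to\infty$.

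\subsection{Information Bound for Each Data Set}
Let the prior density of $(\Omega,B)$ be $e^{-W}$, with $W$ finite and $C^2$. It may be improper. For each of the four priors of \citet{SS}, the upper bound on the whole Laplace precision can be written as $n\iota+c$, where
\[
c=\nabla^2W(\Omega,B)[(H,\Theta H)].
\]

\begin{theorem}\label{thm:data}
For every design, and every data set whose posterior is proper and gives $\|\Omega\|^2$, $\|\Sigma\|^2$ and $|c|$ finite means,
\begin{equation}\label{eq:data}
\Prec(\Omega\mid D)\le\E\big[(n+2p)\iota+c\mid D\big].
\end{equation}
For each $k\ge2$ and $n\ge p$, no constant smaller than $2p$ is valid for all $H$. This remains so for fixed designs and independent, strongly log-concave priors.
\end{theorem}

The proof is in Appendix~\ref{app:data}. The extra term comes from the Jacobian $|\Omega|^p$ of the map $\Theta\mapsto B$.

\section{Information Gain by Experiments}\label{sec:kl}
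\citet{SS} also studied, by simulation, the Kullback--Leibler divergence between posterior and prior. Its mean is the mutual information $\MI(\Omega;D)$. Let $\mathcal G_n=\sup\MI(\Omega;D)-\MI(\Omega;D_n^0)$, with the supremum over designs with $n$ runs. The subtracted term is finite under \eqref{eq:M}, being at most $\frac n2(\log|\E\Sigma|+\E\log|\Omega|)$.

\begin{proposition}
Assume \eqref{eq:M}. If $\MI(\Omega;\Theta)<\infty$, then $\mathcal G_n\to0$. Otherwise $\mathcal G_n=\infty$ for every $n\ge p$.
\end{proposition}

\begin{proof}
The data are a function of $\Theta$, the errors $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ and the seed. Also, $\Theta$ and $\epsilon$ are independent given $\Omega$. Therefore
\[
0\le\mathcal G_n\le\MI(\Omega;\Theta\mid\epsilon)=\MI(\Omega;\Theta)-\MI(\epsilon;\Theta)
\]
when $\MI(\Omega;\Theta)$ is finite. Mutual information is lower semicontinuous under weak convergence, and $n^{-1}\sum\epsilon_t\epsilon_t^T\to\Sigma$. The right side therefore tends to zero. In the infinite case, use $d^{(a)}$ followed by controls. Its first $p$ responses, divided by $a$, converge to $\Theta$, and lower semicontinuity applies again.
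\end{proof}

\section{Discussion}\label{sec:disc}
An information bound exists exactly when the marginal effects carry finite Fisher information about the network. For priors with a density, that information gives the limiting value of the best experiment to within $p$ controls.

\paragraph{Connections to degrees of freedom.}
Learning $\Theta$ with $p$ strong treatments uses up $p$ residual degrees of freedom, which is the loss $p\,\bi$ in Theorem~\ref{thm:main}. A similar cost appears in the comparison of linear experiments with unknown variance \citep{HT}. Under the Normal-Wishart prior, $J=p\,\bi$ and the loss is exactly repaid. Under a smooth independent prior, the Jacobian alone repays it twice.

\paragraph{Future directions.}
For non-Gaussian priors we have a variational formula for $\Delta_\infty$, but no closed form. In particular, we do not know how close log-concave priors can come to the upper end of \eqref{eq:indep}. Our limits also keep $k$ and $p$ fixed.

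\paragraph{Practical advice for domain scientists.}
In a large study, applying each treatment once at a high dose and spending the remaining runs on controls comes arbitrarily close to a loss of at most $p$ controls against the best sequential design. Under the Gaussian priors above, it comes arbitrarily close to the optimum. The same plan works for every direction $H$. Replication can replace high doses, because the missing information of a fixed design depends only on $X^TX$.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Scores and the posterior precision}\label{app:score}
Let $S=n^{-1}\sum_t\epsilon_t\epsilon_t^T=n^{-1}(Y-X\Theta)^T(Y-X\Theta)$. For any design, the likelihood is proportional to $|\Omega|^{n/2}e^{-n\tr(\Omega S)/2}$, and $nS$ has the Wishart law $\mathcal W_k(n,\Sigma)$ given $(\Omega,\Theta)$. Minus the derivative of the log likelihood is
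\[
\ell_0=\tfrac n2\tr\{H(S-\Sigma)\},\qquad \E[\ell_0\mid\Omega,\Theta]=0,\qquad \E[\ell_0^2\mid\Omega,\Theta]=\partial\ell_0=n\iota .
\]
Let $\cA(Z)$ be the set of functions $\tr(A(Z)\Omega)+b(Z)$ with $A$ and $b$ bounded and measurable. Then
\begin{equation}\label{eq:var}
\cP(Z)=\sup_{\varphi\in\cA(Z)}\E[2\partial\varphi-\varphi^2].
\end{equation}
Indeed, $\Prec(\Omega\mid Z)$ is the supremum of $\E[2\partial\varphi-\varphi^2\mid Z]$ over a countable dense list of constant coefficients, starting with zero. Choose the best of the first $j$ for each $Z$, and apply monotone convergence.

We use cutoffs $\eta_j=\eta(\tr(\Omega+\Sigma)/j)$, where $0\le\eta\le1$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We have $|\partial\eta_j|\le C(1+\|\Sigma\|)$ and $\partial\eta_j\to0$ pointwise, so $\|\partial\eta_j\|_2\to0$. Part (i) of the next proposition and Proposition~\ref{prop:smooth} use only the two moment conditions in \eqref{eq:M}.

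\begin{proposition}\label{prop:score}
(i) $\cF(Z)<\infty$ if and only if there is a score $s_Z(\Omega,Z)\in L^2$ such that $\E\partial g=\E[s_Zg]$ for all test functions. In that case $\cF(Z)=\E s_Z^2$, and the identity also holds for $g\in\cA(Z)$.

(ii) Let $J<\infty$, $s=s_\Theta$, $\ell=s+\ell_0$ and $\bar\ell=\E[\ell\mid\Omega,D]$. Every design $d$ with $n$ runs satisfies
\begin{align}
\cF(D)&=n\bi+\cF(\Theta)-\cM(d),\label{eq:F}\\
\cP(D)&=n\bi+\cF(\Theta)-\inf_{\varphi\in\cA(D)}\|\ell-\varphi\|_2^2,\qquad \|\ell-\varphi\|_2^2=\cM(d)+\|\bar\ell-\varphi\|_2^2.\label{eq:P}
\end{align}
\end{proposition}

\begin{proof}
(i) Optimizing over multiples of $g$ shows that $\cF(Z)$ is the squared $L^2$ norm of the functional $g\mapsto\E\partial g$. Test functions are dense in $L^2$, so the Riesz theorem applies. For $\varphi\in\cA(Z)$, take $g=\eta_j\varphi$ and let $j\to\infty$.

(ii) Let $g(\Omega,\Theta,D)$ be a test function. Then $\bar g=\E[g\mid\Omega,\Theta]$ is also one. To see this, differentiate under the integral: each derivative of the likelihood is the likelihood times a polynomial in $S$ and $\Sigma$, and $S$ has exponential moments. In particular, $\partial\bar g=\E[\partial g-g\ell_0\mid\Omega,\Theta]$. Hence
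\[
\E\partial g=\E[s\bar g]+\E[\ell_0g]=\E[\ell g].
\]
So $\ell$ is the score for $(\Theta,D)$, and $\bar\ell$ is the score for $D$. Since $\E\ell^2=\cF(\Theta)+n\bi$, we obtain \eqref{eq:F}. For $\varphi\in\cA(D)$, part (i) gives $\E[2\partial\varphi-\varphi^2]=\E\ell^2-\|\ell-\varphi\|_2^2$. Now \eqref{eq:P} follows from \eqref{eq:var} and orthogonality.
\end{proof}

\begin{proposition}\label{prop:smooth}
If $(\Omega,\Theta)$ has density $e^{-U}$ with $U\in C^2$ and $\E|\partial^2U|<\infty$, then $s=\partial U$ and $\cF(\Theta)=\E\partial^2U$. The same holds for $\Omega$ alone.
\end{proposition}

\begin{proof}
Let $e_j=\eta_j1\{\|\Theta\|\le j\}$. Integration by parts in $\Omega$ gives
\[
\|e_j\partial U\|_2^2=\E[e_j^2\partial^2U]+2\E[e_j\,\partial U\,\partial e_j].
\]
The left side is finite, and the last term is at most $2\|e_j\partial U\|_2\|\partial\eta_j\|_2$ in absolute value. So the left side is bounded and tends to $\E\partial^2U$. Fatou's lemma gives $\partial U\in L^2$, and dominated convergence gives $\E(\partial U)^2=\E\partial^2U$. Integration by parts against test functions identifies $\partial U$ as the score.
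\end{proof}

\begin{proposition}\label{prop:lsc}
The data $D^{(a)}$ of $d^{(a)}$ satisfy $\liminf_{a\to\infty}\cF(D^{(a)})\ge\cF(\Theta)$.
\end{proposition}

\begin{proof}
A test function and its first $\Omega$-derivatives can be approximated uniformly by finite sums $\sum_jf_j(\Omega)b_j(\Theta)$, with $f_j$ smooth and compactly supported and $b_j$ bounded. For this, truncate its Fourier series on a cube containing its $\Omega$-support and multiply by a cutoff. Each $b_j$ is an $L^2$ limit of bounded continuous functions. The supremum defining $\cF(\Theta)$ may thus be restricted to such sums with continuous $b_j$. Evaluate one of them at $Y/a$, which tends to $\Theta$, and use dominated convergence.
\end{proof}

\section{Second-order bounds}\label{app:second}
Put $\tilde H=\Sigma^{1/2}H\Sigma^{1/2}$ and $G_n=\sqrt n(\Omega^{1/2}S\Omega^{1/2}-I)$. The matrix $G_n$ is independent of $(\Omega,\Theta)$, and $\E G_n^2=(k+1)I$. It converges in law, with all moments, to a nondegenerate centered Gaussian symmetric matrix $\Gamma$, which we take independent of $(\Omega,\Theta)$. The score $\ell_0$ splits as
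\begin{equation}\label{eq:split}
\ell_0=\varphi^*-r,\qquad \varphi^*=\tfrac n2\tr\{H(S\Omega S-S)\},\qquad r=\tfrac12\tr(\tilde HG_n^2).
\end{equation}
Given $S$, the function $\varphi^*$ is affine in $\Omega$. Define
\[
r_\infty=\tfrac12\tr\{\tilde H(\Gamma^2-(k+1)I)\},\qquad \kappa=\E r_\infty^2<\infty .
\]
The next two propositions show that the same constant $\kappa$ enters the lower and the upper bound, so that it cancels from the gain.

\begin{proposition}\label{prop:lower}
Let $Z$ be any random vector, and let $\epsilon_1,\epsilon_2,\dots$ be independent $N(0,\Sigma)$ given $(\Omega,Z)$. Then
\[
\liminf_n\{\cP(Z,\epsilon_1,\dots,\epsilon_n)-n\bi\}\ge\cF(Z)-\kappa .
\]
\end{proposition}

\begin{proof}
Fix a test function $g$. For $n\ge k$, set
\[
u=r-\tfrac{k+1}2\tr(HS)+g(S^{-1},Z),\qquad \varphi=\ell_0+u .
\]
By \eqref{eq:split}, $\varphi$ is affine in $\Omega$ with observable coefficients. Also $\varphi\in L^2$ and $\partial\varphi\in L^1$. Conditioning on the observations gives $\cP(Z,\epsilon_1,\dots,\epsilon_n)\ge\E[2\partial\varphi-\varphi^2]$.

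Differentiation under the integral gives $\partial\E[u\mid\Omega,Z]=\E[\partial u-u\ell_0\mid\Omega,Z]$. The first two terms of $u$ have conditional means that cancel. Hence
\[
\E[2\partial\varphi-\varphi^2]=n\bi+2\E\,\partial\E[g(S^{-1},Z)\mid\Omega,Z]-\E u^2 .
\]
The law of $S$ at $\Omega+tH$ is that of $A_tSA_t^T$ at $\Omega$, where $A_t=\Sigma^{1/2}(I+t\tilde H)^{-1/2}\Omega^{1/2}$ has derivative $-\Sigma H/2$ at zero. Therefore
\[
\partial\E[g(S^{-1},Z)\mid\Omega,Z]=\tfrac12\E\big[\langle\nabla g(S^{-1},Z),\,H\Sigma S^{-1}+S^{-1}\Sigma H\rangle\mid\Omega,Z\big].
\]
This is bounded by $C\|\Sigma\|$, since $g$ has compact support, and it tends to $\partial g(\Omega,Z)$.

Finally, $u=(r-\E[r\mid\Omega])+g(\Omega,Z)+o(1)$ in $L^2$, and the two main terms are orthogonal. So $\E u^2\to\kappa+\E g^2$. The lower limit is thus at least $\E[2\partial g-g^2]-\kappa$. Take the supremum over $g$.
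\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $J<\infty$ and that $(\Omega,\Theta)$ has a density. For any sequence of designs $d_n$ with $n$ runs and data $D_n$,
\[
\limsup_n\{\cP(D_n)-n\bi\}\le\cF(\Theta)-\liminf_n\cM(d_n)-\kappa .
\]
\end{proposition}

\begin{proof}
Let $\varphi_n\in\cA(D_n)$, and pass to any subsequence on which $\|\ell-\varphi_n\|_2$ is bounded. By \eqref{eq:P}, it suffices to show that $\liminf\|\bar\ell-\varphi_n\|_2^2\ge\kappa$ on it. We construct a function of $(\Omega,D_n)$ that detects $r$ and is nearly orthogonal to affine functions of $\Omega$.

\emph{Step 1: the data determine $S$ up to $O_P(1/n)$.}
Put $Q=X^TX+I$, $\hat\Theta=Q^{-1}X^TY$ and $n\hat S=Y^TY-\hat\Theta^TQ\hat\Theta\succeq0$. Completing the square gives
\[
n(S-\hat S)=(\Theta-\hat\Theta)^TQ(\Theta-\hat\Theta)-\Theta^T\Theta .
\]
Consider the reference prior with the same law of $\Omega$ and $\Theta\mid\Omega\sim\MN(0,I,\Sigma)$. Under it, $\Theta\mid\Omega,D_n\sim\MN(\hat\Theta,Q^{-1},\Sigma)$. The first term on the right is then $\mathcal W_k(p,\Sigma)$ given $\Omega$, whatever the design. So the sequence $n(S-\hat S)$ is tight under the reference prior.

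The actual prior is absolutely continuous with respect to the reference prior. The likelihood ratio of the two laws of $(\Omega,\Theta,D_n)$ is a fixed integrable function of $(\Omega,\Theta)$. Tightness therefore holds under the actual prior as well.

\emph{Step 2: the posterior given $\Theta$ is asymptotically normal.}
This is a Bernstein--von Mises statement, which we prove for an arbitrary density. Put $R=S^{1/2}\Omega S^{1/2}$ and $\Gamma_n=\sqrt n(R-I)$. On positive definite matrices use the measure $|S|^{-(k+1)/2}dS$, which is invariant under congruence and inversion. With respect to it, let $f(\Omega,\Theta)$ be the prior density, and let $w_n(R)\propto|R|^{n/2}e^{-n\tr R/2}$ be the density of $\mathcal W_k(n,I/n)$. Then $(\Theta,S,R)$ has density
\[
f(S^{-1/2}RS^{-1/2},\Theta)\,w_n(R).
\]
Its total variation distance from the product density $f(S^{-1},\Theta)w_n(R)$ is
\[
\int\big\{f(S^{-1},\Theta)-f(S^{-1/2}RS^{-1/2},\Theta)\big\}_+\,w_n(R).
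\]
For continuous $f$ this tends to zero by dominated convergence, because $w_n$ concentrates at $I$. Both densities are images of $f$ under linear $L^1$ isometries, so the conclusion extends to every $f$.

The conditional law of $\Omega$ given $(\Theta,D_n)$ depends only on $(\Theta,S)$. It follows that the total variation distance between the law of $\Gamma_n$ given $(\Theta,D_n)$ and the law of $G_n$ tends to zero in probability.

\emph{Step 3: the detecting function.}
Let $a$ and $\chi$ be bounded continuous maps from symmetric matrices to symmetric matrices. Assume that $\chi$ is even and compactly supported, with $\E\chi(\Gamma)=0$. Define
\[
\psi_n=\tr\{a(S)\chi(\Gamma_n)\},\qquad \tilde\psi_n=\tr\{a(\Sigma)\chi(G_n)\},\qquad \psi=\tr\{a(\Sigma)\chi(\Gamma)\}.
\]
Let $\hat\psi_n$ be $\psi_n$ with $\hat S$ in place of $S$ throughout. It is a function of $(\Omega,D_n)$. By Step 1 and the smoothness of the square root near $\Sigma$, we have $\hat\psi_n-\psi_n\to0$ in probability. With $F=S^{1/2}\Omega^{1/2}-I=O_P(n^{-1/2})$, we have $\Gamma_n-G_n=\sqrt n(FF^T-F^TF)\to0$ in probability. Hence $\psi_n-\tilde\psi_n\to0$ in probability too. Both limits hold in $L^2$ by boundedness.

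\emph{Step 4: orthogonality.}
Put $\varphi_n'=\varphi^*-\varphi_n$. Since $\ell-\varphi_n=s-r+\varphi_n'$, the sequence $\varphi_n'$ is bounded in $L^2$. Write $\E'$ for expectation given $(\Theta,D_n)$, and put $v=(1,\vech\Gamma_n)$. Then $\varphi_n'=\alpha^Tv$, where $\alpha$ is a function of $(\Theta,D_n)$.

By Step 2 and the choice of $\chi$, we have $\E'[v\psi_n]\to0$ in probability. Step 2 also gives a constant $c_0>0$ such that $\E'[vv^Te^{-\|v\|^2}]\succeq c_0I$ with probability tending to one. On that event, $c_0\|\alpha\|^2\le\E'(\varphi_n')^2$. Therefore
\[
|\E'[\varphi_n'\psi_n]|\le\delta_n\{\E'(\varphi_n')^2\}^{1/2},
\]
where $\delta_n=c_0^{-1/2}\|\E'[v\psi_n]\|$ on the event and $\delta_n=\sup|\psi_n|$ off it. The $\delta_n$ are uniformly bounded and tend to zero in probability. By the Cauchy--Schwarz inequality, $\E[\varphi_n'\psi_n]\to0$.

\emph{Step 5: conclusion.}
Since $\hat\psi_n$ is a function of $(\Omega,D_n)$,
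\begin{align*}
\|\bar\ell-\varphi_n\|_2^2&\ge2\E[(\ell-\varphi_n)\hat\psi_n]-\E\hat\psi_n^2\\
&=2\E[(s-r)\tilde\psi_n]+2\E[\varphi_n'\psi_n]-\E\tilde\psi_n^2+o(1)\\
&\longrightarrow-2\E[r_\infty\psi]-\E\psi^2=\kappa-\E(\psi+r_\infty)^2 .
\end{align*}
The limit uses Step 4, the independence of $G_n$ from $(\Omega,\Theta)$, and $\E\chi(\Gamma)=0$. Now let $a(\Sigma)$ approach $-\tilde H/2$ in $L^2$, and let $\chi(\Gamma)$ approach the even, centered function $\Gamma^2-(k+1)I$ in $L^2$. By independence, $\E(\psi+r_\infty)^2$ becomes arbitrarily small.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part (a) is trivial if $J=\infty$, and otherwise follows from \eqref{eq:P}.

For (b), Proposition~\ref{prop:lower} with constant $Z$ gives $\cP(D_n^0)\ge n\bi+\cF_0-\kappa-o(1)$. Together with (a), this bounds $\Delta_n$ when $J<\infty$. In the other direction, the null experiment does not involve $B$. Applying (a) with $B=0$ gives $\cP(D_n^0)\le n\bi+\cF_0$. Proposition~\ref{prop:lower} with $Z=D^{(a)}$ and $n-p$ controls then gives
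\[
\liminf_n\Delta_n\ge\cF(D^{(a)})-p\,\bi-\cF_0-\kappa .
\]
If $J=\infty$, the right side is unbounded in $a$ by Proposition~\ref{prop:lsc}.

For (c), fix a design $d$ and extend it to $n$ runs by controls. The controls add a function of $(\Omega,D)$ to $\ell$ and leave the law of $\Theta$ given $(\Omega,D)$ unchanged. So they do not change $\cM(d)$. Propositions~\ref{prop:lower} and~\ref{prop:upper}, with \eqref{eq:F}, give
\[
\cP(D_n)-n\bi\longrightarrow\cF(\Theta)-\cM(d)-\kappa .
\]
The design with no runs has $\cM=J$ by \eqref{eq:F}, so $\cP(D_n^0)-n\bi\to\cF_0-\kappa$. Subtracting gives the limiting gain $J-\cM(d)$, and hence $\liminf\Delta_n\ge J-\inf_d\cM(d)$. Proposition~\ref{prop:upper}, applied to designs within $1/n$ of optimal, gives the matching upper limit. Finally, \eqref{eq:F} and Proposition~\ref{prop:lsc} give $\limsup_a\cM(d^{(a)})\le p\,\bi$. \qed

\section{Missing information under the independent Gaussian prior}

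\begin{proposition}\label{prop:gauss}
Suppose that the prior is smooth and that $\vect B$ is Gaussian with precision $P\succ0$, independent of $\Omega$. Then $\Var(\ell\mid\Omega,D)\ge p\iota$ for every design.
\end{proposition}

\begin{proof}
Condition on $(\Omega,D)$ and put
\[
z=\vect(\Theta\Omega^{1/2}),\quad \mathbf H=\tilde H\otimes I_p,\quad \mathbf M=I_k\otimes X^TX,\quad \mathbf P=(\Omega^{1/2}\otimes I_p)P(\Omega^{1/2}\otimes I_p).
\]
The vector $z$ is Gaussian with precision $Q=\mathbf P+\mathbf M$, and $\mathbf H$ commutes with $\mathbf M$. Up to terms affine in $z$,
\[
\ell=\tfrac12z^T\mathbf H\mathbf Mz+z^T\mathbf P\mathbf Hz=\tfrac12z^T(Q\mathbf H+\mathbf HQ-\mathbf H\mathbf M)z .
\]
After centering $z$, the quadratic and linear parts are uncorrelated. Thus $\Var(\ell\mid\Omega,D)\ge\frac12\|A_1-A_2\|^2$, where
\[
A_1=Q^{1/2}\mathbf HQ^{-1/2}+Q^{-1/2}\mathbf HQ^{1/2},\qquad A_2=Q^{-1/2}\mathbf M^{1/2}\mathbf H\mathbf M^{1/2}Q^{-1/2}.
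\]
In an eigenbasis of $Q$, with eigenvalues $q_i$, the entries of $A_1$ are those of $\mathbf H$ times $\sqrt{q_i/q_j}+\sqrt{q_j/q_i}\ge2$. So $\|A_1\|\ge2\|\mathbf H\|$. Since $\mathbf M\preceq Q$, we have $\|A_2\|\le\|\mathbf H\|$. The variance is therefore at least $\frac12\|\mathbf H\|^2=p\iota$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Clearly (iii) implies (i). Assume (ii). By Gaussian conditioning, $\Theta$ has law $\MN(\Theta_t,\Lambda_t,\Sigma)$ given $\Omega$, the seed and the first $t$ runs. Here $\Lambda_0=\Lambda$ and
\[
\Theta_t=\Theta_{t-1}+\frac{\Lambda_{t-1}x_t(Y_t-\Theta_{t-1}^Tx_t)^T}{v_t},\qquad \Lambda_t=\Lambda_{t-1}-\frac{\Lambda_{t-1}x_tx_t^T\Lambda_{t-1}}{v_t},\qquad v_t=1+x_t^T\Lambda_{t-1}x_t .
\]
These recursions do not involve $\Omega$. The innovations $(Y_t-\Theta_{t-1}^Tx_t)/\sqrt{v_t}$ are therefore observable, and they are independent $N(0,\Sigma)$ given $\Omega$. The marginal likelihood of $\Omega$ is proportional to their likelihood, which gives (iii).

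Now assume (i). We show that the density $p(y\mid\Omega)$ of $Y\in\mathbb R^{n\times k}$ is Gaussian.

\emph{Step 1: exponential form.}
The null posterior is proportional to $|\Omega|^{n/2}e^{-\tr(\Omega T)/2}p(\Omega)$ with $T=Y^TY$, and it determines $T$ measurably. By neutrality, the posterior under $X$ has the same form for a statistic $T(Y)$, and $(\Omega,T)$ has the same law in both experiments. By Bayes' formula there is a function $h$ such that, almost everywhere,
\begin{equation}\label{eq:exp}
p(y\mid\Omega)=h(y)(2\pi)^{-nk/2}|\Omega|^{n/2}e^{-\tr(\Omega T(y))/2}.
\end{equation}
Since $T(Y)\mid\Omega\sim\mathcal W_k(n,\Sigma)$, the image of $h(y)dy$ under $T$ equals the image of $dy$ under $y\mapsto y^Ty$.

The left side of \eqref{eq:exp} is a Gaussian convolution, so it is positive and smooth in $y$. Taking logarithms at $k(k+1)/2+1$ affinely independent values of $\Omega$ gives smooth versions of $\log h$ and $T$. With these, $T\succeq0$ everywhere, and for almost every $\Omega$ equation \eqref{eq:exp} holds at every $y$.

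\emph{Step 2: $h$ is constant.}
The function $\log p(y\mid\Omega)+\frac12\tr(\Omega y^Ty)$ is the logarithm of a Laplace transform, so it is convex. Thus
\[
\log h(y)+\tfrac12\tr\{\Omega(y^Ty-T(y))\}
\]
is convex for almost every $\Omega$, and by continuity for every $\Omega\succeq0$. Taking $\Omega=0$ shows that $\log h$ is convex. Scaling $\Omega=uu^T$ to infinity shows that $u^T(y^Ty-T(y))u$ is convex for each $u$.

Convex functions have affine minorants, so $\tr T(y)\le C(1+\|y\|^2)$. The equality of image measures then gives $\int_{\|y\|\le\rho}h=O(\rho^{nk})$ as $\rho\to\infty$. If $\log h$ were not constant, it would have a nonconstant affine minorant, and this integral would grow exponentially. So $h$ is constant.

\emph{Step 3: $T$ is quadratic.}
We use entire functions, as in the classical proof of Cram\'er's decomposition theorem. The convolution $p(\cdot\mid\Omega)$ extends to an entire function with $|p(y+iv\mid\Omega)|\le C_\Omega e^{\tr(\Omega v^Tv)/2}$. For almost every $\Omega$, equation \eqref{eq:exp} holds at $\Omega/j$ for every integer $j\ge1$. Then $p(\cdot\mid\Omega)$ is a constant multiple of $p(\cdot\mid\Omega/j)^j$, on the real and hence on the complex domain.

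Any zero would thus have infinite order, so there are none. The entire function $\log p(\cdot\mid\Omega)$ has real part bounded above by a quadratic. By the Borel--Carath\'eodory inequality on complex lines through the origin, it is a polynomial of degree at most two. Hence so is $T$.

\emph{Step 4: the form of $T$.}
Let $T_2$ be the homogeneous quadratic part of $T$. Positivity of $T$ and Step 2 give $0\preceq T_2(y)\preceq y^Ty$. For $u\ne0$, the nonnegative quadratic form $y\mapsto u^TT_2(y)u$ vanishes when $yu=0$. It therefore equals $(yu)^TA_u(yu)$ for some $0\preceq A_u\preceq I_n$.

For $y=bw^T$, the same bounds force $T_2(y)=\gamma(b,w)ww^T$ with $\gamma$ scalar. So $b^TA_ub=\gamma(b,w)$ whenever $w^Tu\ne0$. Any two nonzero vectors $u$ admit a common such $w$, so $A_u=A$ is constant and $T_2(y)=y^TAy$. Integrability of \eqref{eq:exp} forces $A\succ0$.

Consequently $\tr T$ attains its minimum at some $y_0$. The minimum is zero, because $0$ lies in the support of the Wishart law. Each nonnegative function $u^TTu$ thus vanishes at $y_0$, and so does its gradient. Hence $T(y)=(y-y_0)^TA(y-y_0)$.

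We have shown that $Y\mid\Omega\sim\MN(y_0,A^{-1},\Sigma)$. Dividing by the characteristic function of the errors gives $X\Theta\mid\Omega\sim\MN(y_0,A^{-1}-I,\Sigma)$. Multiplying by $(X^TX)^{-1}X^T$ gives (ii). \qed

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}
The posterior density of $(\Omega,\Theta)$ is $e^{-U}$, where, up to a constant,
\[
U=-(\tfrac n2+p)\log|\Omega|+\tfrac n2\tr(\Omega S)+W(\Omega,\Theta\Omega).
\]
Thus $\partial^2U=(n+2p)\iota+c$. Apply Propositions~\ref{prop:score}(i) and~\ref{prop:smooth} to this posterior. For every affine function $\varphi$ of $\Omega$,
\[
\E[2\partial\varphi-\varphi^2\mid D]=\E[2\varphi\,\partial U-\varphi^2\mid D]\le\E[(\partial U)^2\mid D]=\E[\partial^2U\mid D].
\]
This proves \eqref{eq:data}. For optimality we construct a log-concave prior under which $\partial U$ hardly depends on $\Theta$.

\emph{The prior of $B$.}
Take $X^TX=I_p$ and positive numbers $\varepsilon,\beta,\mu$. Put
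\[
H=\mathrm{diag}(\varepsilon,1,0,\dots,0),\qquad Y=XB_*,
\]
where $B_*$ has $(1,1)$ entry $\mu/\varepsilon$ and all other entries zero. Let $N=B-B_*$ have columns $N_1,\dots,N_k$, and put $u=N_{11}$ and $q=\frac12\|N_2\|^2$. With $\phi(t)=\int_{-\infty}^t\log(1+e^x)\,dx$, give $B$ the density proportional to $e^{-V}$, where
\[
V(B)=\mu^{-1}\phi(\beta q-u/\beta)+\mu^{-2}\|N\|^2 .
\]
Since $\phi$ is positive, convex and increasing, $V$ is nonnegative and strongly convex. Its derivatives have polynomial growth.

Let $m(\Omega)$ be the marginal likelihood. Write it as an integral over $\Theta$ and differentiate twice at $\Omega=I$. This gives
\begin{equation}\label{eq:louis}
-\partial^2\log m(I)=\E[(n+2p)\iota+L_V\mid\Omega=I,D]-\sigma^2,
\end{equation}
where $\sigma^2$ is the conditional variance of
\[
\tfrac12\tr(HN^TN)+\langle\nabla V,BH\rangle=\tfrac\varepsilon2\|N_1\|^2+q-\beta^{-1}\phi'(\beta q-u/\beta)+2u/\mu+\langle\nabla V,NH\rangle .
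\]
The conditional density of $N$ is proportional to $e^{-\|N\|^2/2-V}$. Let $\mu\to\infty$. By dominated convergence, $\sigma^2$ tends to the variance of the sum of the first three terms under the standard Gaussian law. Because $|\phi'(t)-t_+|\le\log2$,
\[
|q-\beta^{-1}\phi'(\beta q-u/\beta)|\le\beta^{-1}\log2+\beta^{-2}|u| .
\]
Given $\delta>0$, we can therefore choose $\varepsilon$ small, $\beta$ large and then $\mu$ large so that $\sigma^2<\delta/2$.

\emph{The prior of $\Omega$.}
Give $\Omega$, independently of $B$, the strongly log-concave density proportional to $|\Omega|^2e^{-\tau\|\Omega-I\|^2/2}$. Put $m_1=|\Omega|^2m$, extended by zero outside the positive definite cone. This function is smooth and positive near $I$. It has polynomial growth, since the likelihood is at most $C|\Omega|^{n/2}$.

Substitute $\Omega=I+G/\sqrt\tau$ and expand $m_1$ to second order. In orthonormal coordinates, the posterior covariance is $\tau^{-1}\mathrm{Id}+\tau^{-2}\nabla^2\log m_1(I)+o(\tau^{-2})$ as $\tau\to\infty$. Hence
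\[
\Prec(\Omega\mid D)=\tau\|H\|^2+4\iota(I)-\partial^2\log m(I)+o(1).
\]
For this prior, $c=\tau\|H\|^2+4\iota+L_V$. The function $m_1(\Omega)\,\E[(n+2p+4)\iota+L_V\mid\Omega,D]$ is continuous at $I$. It has polynomial growth, because $|\Omega|\Sigma$ is a polynomial in $\Omega$. The right side of \eqref{eq:data} therefore equals
\[
\tau\|H\|^2+\E[(n+2p+4)\iota+L_V\mid\Omega=I,D]+o(1).
\]
By \eqref{eq:louis}, the difference between the two sides of \eqref{eq:data} tends to $\sigma^2<\delta/2$. Replacing $2p$ by $2p-\delta$ lowers the right side by $\delta\iota(I)+o(1)$, and $\iota(I)\ge\frac12$. The inequality then fails for large $\tau$. \qed

\end{document}
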